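\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\lest}{\le_{\mathrm{st}}}

\begin{document}
\title{Growth Horizon of Generalized Inverse Gaussian-Poisson Young Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of $M$ counts from the generalized inverse Gaussian-Poisson (GIGP) distribution can be drawn as a Young diagram. We ask up to which area the laws of this diagram, conditioned on its area, can be realized by one process that adds a box at a time. We call this area the growth horizon. Our main result is an exact criterion, valid for every $M\ge2$ and for all generalized negative binomial convolutions, including the GIGP law: the diagram can be grown for precisely as long as the probability that it has a single row does not increase. We then locate the GIGP horizon as $M\to\infty$, with the other parameters fixed. For shape parameter $-1<\nu<-\frac12$ it is asymptotic to a multiple of $M^{-1/\nu}$ determined by the mode of the Mittag-Leffler law. It is of order $M\log M$ for $\nu=-1$ and of order $M$ for $\nu<-1$, and it is infinite for $\nu\ge-\frac12$. For $-1\le\nu<-\frac12$, a sample in the limit shape regime of Bogachev, Nuermaimaiti and Voss lies within the horizon with probability tending to one. In their ``chaotic'' regime this fails, and the mean area crosses the horizon at an explicit value of their vertical scaling coefficient.
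\end{abstract}

\medskip\noindent
\emph{MSC\,2020:} Primary 60C05; Secondary 60E15, 60E07, 62P25

\section{Introduction}

Many count data record how a number of \emph{items}, such as papers or citations, are shared among \emph{sources}, such as authors or articles. There are two traditional ways to model them. In the dynamic one, items arrive one after another and each is awarded to a source by a random rule, as in Price's cumulative advantage scheme \cite{Price}. In the static one, the outputs of the sources are independent and follow a fitted law. A well-tried choice of that law is Sichel's \emph{generalized inverse Gaussian-Poisson (GIGP)} distribution \cite{Sichel}, with parameters $\nu$, $\alpha$ and $\theta$.

Bogachev, Nuermaimaiti and Voss \cite{BNV} represented a GIGP sample from $M$ sources by a Young diagram, with a row for each source and a box for each item. They let the diagram become large by sending $M\to\infty$ and $\theta\to1$, with $\nu\ge-1$ and $\alpha$ fixed, and found two regimes governed by the vertical scaling coefficient $B$. If $B\to\infty$, the rescaled diagram has an incomplete gamma function as its limit shape. If $B$ stays bounded, the diagram remains random, and they call this regime \emph{chaotic}.

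Given its area $n$, the law of the diagram does not depend on $\theta$. For fixed $\nu$, $\alpha$ and $M$, the model is thus a sequence of random diagrams indexed by $n$, and one may ask whether these are the successive states of a dynamic model. \emph{For how long can items be awarded one at a time, and never taken back, so that the diagram has the conditional GIGP law at every step?} We call the largest attainable area the \emph{growth horizon}.

Growth never stops if the output distribution is log-concave. This is Efron's theorem \cite{Efron}; see also \cite{Liggett,CF}. Luczak and Winkler \cite{LW} and Fleurat \cite{Fleurat} proved related results for random trees and compositions. However, the GIGP distribution is not log-concave for $\nu<1$. The closest work on heavy tails is due to Rafferty, Chleboun and Grosskinsky \cite{RCG}, in the language of particle systems. They observed that growth forces the probability that one source holds all the items to be non-increasing in $n$ \cite[Lemma 3.1]{RCG}. From this they deduced that growth eventually fails for subexponential weights with finite mean, and for power law weights with exponent in $(\frac32,2]$. For slower power laws they conjectured that it continues forever. These results do not say where the first failure occurs, or whether growth is possible until their obstruction appears.

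In this paper, we show that this obstruction is the only one (Theorem \ref{th:main}). The result is exact for every $M\ge2$, and it holds for all generalized negative binomial convolutions. Stochastic domination amounts to one inequality for each increasing set of diagrams, so the theorem reduces all these inequalities, up to a given area, to one inequality per step. For general weights the reduction is false (Section \ref{sec:ex}). We then use the criterion to find the asymptotics of the finite GIGP horizons (Theorem \ref{th:H}), and show that for $-1\le\nu<-\frac12$ the horizon is reached inside the chaotic regime (Theorem \ref{th:B}). To our knowledge, neither the converse to the lemma of \cite{RCG} nor the location of a finite horizon has been obtained before.

Like the couplings in \cite{LW,Fleurat}, ours is recursive: a first piece is split off, and either that piece or the rest receives the new box. The difficulty is the choice of the piece. Splitting off a row reduces $M$, and the horizon of the smaller system may already have been passed. Instead, we deal the items in random batches and split off the initial run of batches that go to the same source. This leaves $M$ unchanged, and nothing remains after the run exactly when the diagram has one row.

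The horizon is defined in Section \ref{sec:2}, and Section \ref{sec:3} collects the properties of the GIGP weights that we need. The criterion is proved in Section \ref{sec:4}. Section \ref{sec:5} contains the asymptotics, which are related to the chaotic regime in Section \ref{sec:6}. Section \ref{sec:7} concludes. Known facts about Bessel functions and stable densities are stated in Appendix \ref{sec:A}.

\section{Setting the scene}\label{sec:2}

\subsection{Item production with a prescribed total}

Let $(w_j)_{j\ge0}$ be positive weights with generating function $W(z)=\sum_j w_jz^j$. Consider $M\ge2$ independent sources whose outputs have the distribution
\begin{equation}\label{eq:f}
\PP(X_i=j)=\frac{w_j\theta^j}{W(\theta)}\qquad(j\in\NN_0),
\end{equation}
and put $N=X_1+\dots+X_M$. Given $N=n$, the vector of outputs has the law
\[
\mu_n(x)=\frac{w_{x_1}\cdots w_{x_M}}{Z_n}\qquad(x\in\NN_0^M,\ x_1+\dots+x_M=n).
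\]
Here $Z_n=Z_{M,n}$ is the coefficient of $z^n$ in $W(z)^M$. The Young diagram of $x$ has the coordinates of $x$, in decreasing order, as its row lengths. We write $r_n=Z_{n+1}/Z_n$, denote the unit vectors by $e_1,\dots,e_M$, and use $\lest$ for the usual stochastic order of real random variables.

\subsection{Growing diagrams and the horizon}

For laws $\mu,\mu'$ on $\NN_0^M$, write $\mu\preceq\mu'$ if there are $\xi\sim\mu$ and $\xi'\sim\mu'$ on one probability space with $\xi\le\xi'$ coordinatewise. The \emph{growth horizon} is
\[
H_M:=\sup\{n\colon \mu_0\preceq\mu_1\preceq\dots\preceq\mu_n\}.
\]
Concatenating the couplings gives a Markov chain $(\xi_n,\ n\le H_M)$ with $\xi_n\sim\mu_n$ that adds one item per step. No process with these marginals and this property can run longer.

The labels of the sources do not matter here. Sorting preserves the coordinatewise order. Conversely, two nested diagrams become ordered vectors with the right laws if the same uniform permutation is applied to their $M$ rows, empty rows included.

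The probability that the diagram has a single row is
\begin{equation}\label{eq:P}
P_n=\frac{Mw_0^{M-1}w_n}{Z_n}\qquad(n\ge1).
\end{equation}
A one-row diagram can only be obtained from a one-row diagram. Hence, as noted in \cite{RCG},
\begin{equation}\label{eq:nec}
\mu_n\preceq\mu_{n+1}\quad\Longrightarrow\quad P_{n+1}\le P_n,\quad\text{that is,}\quad r_n\ge\frac{w_{n+1}}{w_n}.
\end{equation}

\subsection{Example: a hidden obstruction}\label{sec:ex}

Take $M=2$ and $(w_0,\dots,w_5)=(12,12,12,3,2,1)$. Then $(Z_1,\dots,Z_5)=(288,432,360,264,144)$, and
\[
(P_1,\dots,P_5)=\bigl(1,\tfrac23,\tfrac15,\tfrac2{11},\tfrac16\bigr)
\]
is decreasing. Nevertheless $\mu_4\preceq\mu_5$ fails, because the decreasing event $\{x_1\le1\}$ has probability $5/22$ under $\mu_4$ and $1/4$ under $\mu_5$. A converse to \eqref{eq:nec} therefore needs an assumption on the weights.

\section{The GIGP model}\label{sec:3}

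\subsection{The GIGP weights}

For $\alpha>0$ and any real $\nu$, and also for $\alpha=0$ and $\nu>0$, the GIGP distribution \cite[Sec.\,3]{BNV} is \eqref{eq:f} with $0<\theta<1$ and
\begin{equation}\label{eq:w}
w_j=\frac1{j!}\int_0^\infty y^j\rme^{-y}g(y)\,\rmd y,\qquad g(y)=y^{\nu-1}\rme^{-\sigma/y},\qquad \sigma:=\frac{\alpha^2}{4}.
\end{equation}
Throughout, $\beta:=-\nu$ and $s:=1-z$. For $\alpha>0$, we have
\begin{equation}\label{eq:W}
W(z)=\int_0^\infty \rme^{-sy}g(y)\,\rmd y=2\left(\tfrac12\alpha\right)^{\nu}s^{-\nu/2}K_\nu\bigl(\alpha\sqrt s\,\bigr),
\end{equation}
where $K_\nu$ is the modified Bessel function of the second kind. For $\alpha=0$ and $\nu>0$, $W(z)=\Gamma(\nu)s^{-\nu}$.

For $\alpha=0$ and $-1<\nu\le0$, the distribution is zero-truncated, so every source has at least one item. We remove this compulsory first column, and $N$ and $n$ count the remaining boxes. Then \eqref{eq:f} holds with
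\begin{equation}\label{eq:w0}
w_j=\frac{\Gamma(j+1-\beta)}{(j+1)!},\qquad W(z)=\Gamma(1-\beta)\,\frac{1-s^\beta}{\beta\,(1-s)},
\end{equation}
where $(1-s^\beta)/\beta$ means $-\log s$ if $\beta=0$. The case $\alpha=0$, $\nu\le-1$ is excluded.

In all cases,
\begin{equation}\label{eq:tail}
w_j\sim j^{\nu-1},\qquad \frac{w_{j+1}}{w_j}=1+\frac{\nu-1}{j}+O(j^{-2})\qquad(j\to\infty).
\end{equation}
For \eqref{eq:w0} this is immediate. For \eqref{eq:w} and large $j$, $w_j$ equals $\Gamma(j+\nu)/j!$ times the mean of $\rme^{-\sigma/y}$ under the gamma law of shape $j+\nu$, which gives the first relation. The second then follows from the recurrence $(j+1)w_{j+1}=(j+\nu)w_j+\sigma w_{j-1}/j$, obtained by integrating by parts.

\subsection{Generalized negative binomial convolutions}

Define $(\kappa_j)_{j\ge1}$ by $zW'(z)/W(z)=\sum_{j\ge1}\kappa_jz^j$. Then
\begin{equation}\label{eq:rec}
nw_n=\sum_{j=1}^n\kappa_jw_{n-j},\qquad nZ_n=M\sum_{j=1}^n\kappa_jZ_{n-j}.
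\end{equation}

\begin{assumption}\label{as:T}
There is a finite measure $V$ on $[0,1]$, not concentrated at $0$, such that $\kappa_j=\int t^{j-1}\,V(\rmd t)$ for all $j\ge1$.
\end{assumption}

The corresponding laws \eqref{eq:f} are Bondesson's \emph{generalized negative binomial convolutions} \cite[Ch.\,8]{Bondesson}, apart from the Poisson law. For the Poisson law, $\mu_n$ is multinomial, $P_n=M^{1-n}$ and $H_M=\infty$, so the criterion below holds trivially. Under Assumption \ref{as:T}, the sequence $(\kappa_j)$ is positive and log-convex by the Cauchy--Schwarz inequality.

For $\alpha>0$, the next statement is essentially due to Halgreen \cite{Halgreen}.

\begin{proposition}\label{pr:T}
All GIGP weights satisfy Assumption \ref{as:T}.
\end{proposition}

\begin{proof}
It suffices to find a function $u\ge0$, not almost everywhere zero if $\nu\le0$, such that
\begin{equation}\label{eq:thorin}
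\frac{W'(z)}{W(z)}=\frac{\max\{\nu,0\}}{s}+\int_0^\infty\frac{u(t)\,\rmd t}{s+t}\qquad(s>0).
\end{equation}
Indeed, then $\kappa_j=\max\{\nu,0\}+\int_0^\infty(1+t)^{-j}u(t)\,\rmd t$. For $\alpha=0$ and $\nu>0$, take $u=0$. For $\alpha>0$, formula \eqref{eq:W} and the Bessel recurrence give
\[
\frac{W'(z)}{W(z)}=\frac{\alpha}{2\sqrt s}\,\frac{K_{\nu+1}(\alpha\sqrt s)}{K_\nu(\alpha\sqrt s)}
=\frac{\max\{\nu,0\}}s+\frac{\alpha}{2\sqrt s}\,\frac{K_{|\nu|-1}(\alpha\sqrt s)}{K_{|\nu|}(\alpha\sqrt s)},
\]
and \eqref{eq:thorin} follows from \eqref{eq:GI}.

For the weights \eqref{eq:w0} with $0<\beta<1$, we have $W'/W=\beta s^{\beta-1}/(1-s^\beta)-1/(1-s)$. This function is holomorphic in $\CC\setminus(-\infty,0]$, is $O(1/|s|)$ at infinity and is $o(1/|s|)$ at zero. Cauchy's formula on a keyhole contour gives \eqref{eq:thorin} with
\[
u(t)=\frac{\beta\sin\pi\beta}{\pi}\cdot\frac{t^{\beta-1}}{1-2t^\beta\cos\pi\beta+t^{2\beta}}.
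\]
For $\beta=0$, the same argument gives $u(t)=t^{-1}(\pi^2+\log^2t)^{-1}$.
\end{proof}

\subsection{Shape of the sequence $(Z_n)$}

The proof of part (b) below uses the splitting into geometric factors and a completely monotone factor from the theory of bell-shaped functions and sequences \cite{Kwasnicki,KW}.

\begin{lemma}\label{lm:shape}
Under Assumption \ref{as:T}:
\begin{itemize}
\item[\rm(a)] the sequence $(n+1)\,r_n$ $(n\ge0)$ is non-decreasing;
\item[\rm(b)] $r_j\le\max\{r_i,r_k\}$ whenever $i<j<k$.
\end{itemize}
\end{lemma}

\begin{proof}
Normalize $w_0=1$. Each $Z_n$ is positive and is a polynomial in $\kappa_1,\dots,\kappa_n$, so both claims are preserved under weak limits of $V$. We may therefore assume that $V$ has finite support in $(0,1]$. Then
\[
W(z)^M=\prod_l\,(1-z/y_l)^{-c_l},
\]
a finite product with $y_l\ge1$ and $c_l>0$.

(a) This product equals $\EE(\rme^{z\Lambda})$, where $\Lambda$ is a sum of independent gamma variables. Hence $n!\,Z_n=\EE(\Lambda^n)$ is log-convex, which is the claim.

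(b) With $\Sigma(y)=\sum_{l\colon y_l\le y}c_l$, we can write
\[
\log W(z)^M=\int_1^\infty\Bigl(\frac1{y-z}-\frac1y\Bigr)\Sigma(y)\,\rmd y.
\]
Split $\Sigma$ into its integer and fractional parts. The integer part contributes to $W^M$ a finite product of factors of the form $(1-z/y)^{-1}$. The fractional part contributes a factor $C(z)=\sum_kC_kz^k$ that is analytic and positive on $(-\infty,1)$ and has argument in $[0,\pi]$ in the upper half-plane. By Nevanlinna's representation,
\[
C(z)=1+bz+\int_{[1,\infty)}\Bigl(\frac1{y-z}-\frac1y\Bigr)\,\omega(\rmd y)
\]
for some $b\ge0$ and some measure $\omega$. Positivity as $z\to-\infty$ forces $b=0$ and $\int y^{-1}\omega(\rmd y)\le1=C_0$. Since $C_k=\int y^{-k-1}\omega(\rmd y)$ for $k\ge1$, either $C\equiv1$ or $(C_k)$ is positive and log-convex.

In both cases, for every $r>0$ the coefficients of $(1-rz)\,C(z)$ contain no subsequence with strict signs $-,+,-$. Multiplication by $(1-z/y)^{-1}$ preserves this property. Indeed, up to positive factors, it replaces a sequence by its partial sums. If the partial sums have signs $-,+,-$ at places $i<j<k$, then the sequence has a negative term in $[0,i]$, a positive term in $(i,j]$ and a negative term in $(j,k]$.

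Thus $(Z_{n+1}-rZ_n)_{n\ge0}$ has no subsequence with signs $-,+,-$. If (b) failed, any $r$ strictly between $\max\{r_i,r_k\}$ and $r_j$ would produce one.
\end{proof}

\section{The one-row criterion}\label{sec:4}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Under Assumption \ref{as:T}, and in particular for all GIGP weights, for every $M\ge2$,
\begin{equation}\label{eq:main}
H_M=\inf\{n\ge1\colon P_{n+1}>P_n\}=\inf\Bigl\{n\ge1\colon \frac{Z_{n+1}}{Z_n}<\frac{w_{n+1}}{w_n}\Bigr\},
\end{equation}
where $\inf\emptyset=\infty$.
\end{theorem}

The inequality ``$\le$'' is \eqref{eq:nec}. The reverse inequality is proved in Sections \ref{sec:batch} to \ref{sec:proof}, where Assumption \ref{as:T} is in force. By \eqref{eq:rec}, a finite horizon $H_M$ can be computed from the weights in $O(H_M^2)$ arithmetic operations.

\subsection{Dealing the items in batches}\label{sec:batch}

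For $n\ge1$, let $D_n$ be a random variable with distribution
\[
d_n(j)=\frac{M\kappa_jZ_{n-j}}{nZ_n}\qquad(1\le j\le n)
\]
(see \eqref{eq:rec}), and introduce the size-biased laws
\[
\mu_n^i(x)=\frac{Mx_i}{n}\,\mu_n(x)\qquad(i=1,\dots,M).
\]
Applying the first identity in \eqref{eq:rec} to $x_iw_{x_i}$, we obtain
\begin{equation}\label{eq:sb}
\mu_n=\frac1M\sum_{i=1}^M\mu_n^i,\qquad \mu_n^i(x)=\sum_{j=1}^nd_n(j)\,\mu_{n-j}(x-je_i).
\end{equation}

These identities describe a way of dealing $n$ items, familiar from size-biased sampling of Gibbs partitions \cite{Pitman}. While $k\ge1$ items remain, draw a batch size from $d_k$ and give the batch to a source chosen uniformly and independently. By \eqref{eq:sb} and induction, the result has law $\mu_n$. Given that the first batch goes to source $i$, it has law $\mu_n^i$.

Let the \emph{run} $L_n$ be the number of items dealt before the first batch that goes to a source other than the first recipient, with $L_n=n$ if there is no such batch. Let $R_n=n-L_n$ be the \emph{remainder}, and put $L_0=R_0=0$. For $n\ge1$ we have $0\le R_n\le n-1$, and $\PP(R_n=0)=P_n$.

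Restarting the deal after the first batch gives
\begin{equation}\label{eq:L}
L_n\stackrel{\rm d}{=}D_n+\epsilon\,L_{n-D_n},
\end{equation}
where $\epsilon$ is Bernoulli with mean $1/M$, and $D_n$, $\epsilon$ and the variables $L_k$ on the right are independent. Restarting it after the run shows that $\mu_n^i$ is the law of
\begin{equation}\label{eq:split}
(n-R_n)\,e_i+\zeta,
\end{equation}
where, given $R_n=k$, the vector $\zeta$ has the law
\[
\bar\mu_k^i:=\frac1{M-1}\sum_{i'\ne i}\mu_k^{i'}\quad(k\ge1),\qquad \bar\mu_0^i:=\delta_0.
\]

\begin{lemma}\label{lm:D}
$D_n\lest D_{n+1}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
For $1\le j\le n$,
\[
\frac{d_{n+1}(j)}{d_n(j)}=\frac{n\,r_{n-j}}{(n+1)\,r_n}.
\]
By Lemma \ref{lm:shape}(a), this is at most $1$ for $j=1$. By Lemma \ref{lm:shape}(b), the values of $j$ for which it is at most $1$ form an interval. Hence $d_{n+1}-d_n$ is non-positive on an initial segment of $\{1,\dots,n+1\}$ and positive on the rest, which implies the claim.
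\end{proof}

\subsection{Monotonicity of the remainder}

The key step is that the behavior of the atom of $R_n$ at zero controls all its other atoms. The use of log-convexity in a renewal equation is in the spirit of Kaluza \cite{Kaluza}.

\begin{lemma}\label{lm:R}
Let $n\ge1$ and $P_{n+1}\le P_n$. Then $\PP(R_{n+1}=k)\le\PP(R_n=k)$ for all $0\le k\le n-1$. In particular, $R_n\lest R_{n+1}$.
\end{lemma}

\begin{proof}
For $0\le k<n$, put
\[
G(n,k)=\sum_{m\ge1}\ \sum_{n=n_0>n_1>\dots>n_m=k}\ \prod_{l=0}^{m-1}\frac{\kappa_{n_l-n_{l+1}}}{n_l},
\]
and set $G(n,n)=1$, $G(n,n+1)=0$. The probability that the first $m$ batches leave $n_1,\dots,n_m=k$ items is $M^mZ_k/Z_n$ times the product above. These batches all go to the same source with probability $M^{1-m}$. If $k\ge1$, the next batch goes elsewhere with probability $1-1/M$. Therefore
\begin{equation}\label{eq:lawR}
\PP(R_n=k)=\frac{m_kZ_k}{Z_n}\,G(n,k)\qquad(0\le k<n),
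\end{equation}
where $m_0=M$ and $m_k=M-1$ for $k\ge1$.

Define
\[
h(k)=G(n+1,k)-r_n\,G(n,k)\qquad(0\le k\le n+1).
\]
By \eqref{eq:lawR}, for $k\le n-1$ the sign of $h(k)$ is that of $\PP(R_{n+1}=k)-\PP(R_n=k)$. In particular, the hypothesis says that $h(0)\le0$. Also $h(n+1)=1$. Decomposing the paths in $G$ according to their last step, we get
\begin{equation}\label{eq:h}
h(k)=\sum_{l=k+1}^{n+1}\kappa_{l-k}\,\frac{h(l)}{l}\qquad(0\le k\le n-1).
\end{equation}

Suppose that $h(k)>0$ for some $k\le n$, and take the largest such $k$. We claim that
\[
S(k'):=\sum_{l=k+1}^{n+1}\kappa_{l-k'}\,\frac{h(l)}l>0\qquad(0\le k'<k).
\]
If $k=n$, the sum has a single term, which is positive. If $k<n$, note that $\kappa_{l-k'}/\kappa_{l-k}$ is non-decreasing in $l$ by log-convexity, and that $h(l)\le0$ for $k<l\le n$. Replacing this ratio by its value at $l=n+1$ can thus only decrease the sum, and \eqref{eq:h} gives
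\[
S(k')\ge\frac{\kappa_{n+1-k'}}{\kappa_{n+1-k}}\sum_{l=k+1}^{n+1}\kappa_{l-k}\,\frac{h(l)}l=\frac{\kappa_{n+1-k'}}{\kappa_{n+1-k}}\,h(k)>0.
\]
This proves the claim. Now \eqref{eq:h} reads
\[
h(k')=S(k')+\sum_{l=k'+1}^{k}\kappa_{l-k'}\,\frac{h(l)}l,
\]
so downward induction gives $h(k')>0$ for all $k'\le k$. This contradicts $h(0)\le0$.

Hence $h(k)\le0$ for all $k\le n$, which proves the first assertion. The second follows because $R_n\le n-1$.
\end{proof}

\subsection{Monotonicity of the run}

\begin{lemma}\label{lm:L}
If $P_1\ge P_2\ge\dots\ge P_{n+1}$, then
\begin{equation}\label{eq:LL}
L_k\lest L_{k+1}\lest L_k+1\qquad(0\le k\le n).
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$ we have $L_0=0$ and $L_1=1$. For $k\ge1$, the second inequality is equivalent to $R_k\lest R_{k+1}$ and holds by Lemma \ref{lm:R}. We prove the first by induction.

Let $1\le k\le n$, and assume \eqref{eq:LL} for all smaller indices. Fix a non-decreasing function $\phi$ and put $\psi(j,l)=\EE\,\phi(j+\epsilon L_l)$. Since $\epsilon\in\{0,1\}$, the induction hypothesis yields
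\[
\psi(j,l)\le\psi(j,l+1)\le\psi(j+1,l)\qquad(0\le l\le k-1).
\]
By the second of these inequalities, $j\mapsto\psi(j,k+1-j)$ is non-decreasing on $\{1,\dots,k+1\}$. Using \eqref{eq:L}, then the first inequality, and then Lemma \ref{lm:D}, we obtain
\begin{align*}
\EE\,\phi(L_k)=\EE\,\psi(D_k,k-D_k)&\le\EE\,\psi(D_k,k+1-D_k)\\
&\le\EE\,\psi(D_{k+1},k+1-D_{k+1})=\EE\,\phi(L_{k+1}).\qedhere
\end{align*}
\end{proof}

\subsection{Construction of the growth process}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The step $\mu_0\preceq\mu_1$ is trivial. Suppose that $P_1\ge\dots\ge P_{n+1}$. We show by induction on $k=1,\dots,n$ that
\begin{equation}\label{eq:ind}
\mu_k^i\preceq\mu_{k+1}^i\qquad(i=1,\dots,M).
\end{equation}
Averaging over $i$ then gives $\mu_k\preceq\mu_{k+1}$, which proves the theorem.

Assume \eqref{eq:ind} for all indices smaller than $k$. Taking mixtures, we get $\bar\mu_l^i\preceq\bar\mu_{l+1}^i$ for $1\le l\le k-1$, and this is trivially true for $l=0$. By Lemma \ref{lm:L}, $R_k\lest R_{k+1}\lest R_k+1$. If both variables are generated from one uniform variable by their quantile functions, then $R_{k+1}-R_k\in\{0,1\}$ almost surely.

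Now use the representation \eqref{eq:split} at both levels. If $R_{k+1}=R_k$, take the same $\zeta$ at both levels, so that the new item goes to source $i$. If $R_k=l$ and $R_{k+1}=l+1$, the runs are equal and $l\le k-1$. We then choose the two vectors $\zeta$ from an ordered coupling of $\bar\mu_l^i$ and $\bar\mu_{l+1}^i$. In both cases the vectors \eqref{eq:split} are ordered, so \eqref{eq:ind} holds.
\end{proof}

\begin{remark}\label{rm:ex}
Take $M=2$ and the weights \eqref{eq:w0} with $0<\beta<1$. From the identity $(1-s^\beta)^2=2(1-s^\beta)-(1-s^{2\beta})$ we find
\begin{equation}\label{eq:two}
\frac{Z_{2,n-1}}{w_{n-1}}=\frac{2\,\Gamma(1-\beta)}{\beta}\cdot\frac{n-\beta}{n+1}\,(1-\varPi_n),\qquad \varPi_n=\prod_{l=1}^n\frac{l-2\beta}{l-\beta}.
\end{equation}
This expression decreases when $n$ is replaced by $n+1$ if and only if $(1-\beta n)\,\varPi_n>1+\beta$. For $\beta=\frac34$, that first happens at $n=31$, so $H_2=30$. Counting the first column, two such sources can be given $32$ items one at a time, but not $33$.
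\end{remark}

\section{Asymptotics of the horizon}\label{sec:5}

\subsection{Statement of the result}

From now on, the weights are the GIGP weights, and $\nu$ and $\alpha$ are fixed. For $\frac12<\beta\le1$, let $p_\beta$ be the stable density with Laplace transform
\[
\varPhi_\beta(\lambda)=\int\rme^{-\lambda x}p_\beta(x)\,\rmd x=
\begin{cases}\exp(-\lambda^\beta)&(\beta<1),\\ \exp(\lambda\log\lambda)&(\beta=1).\end{cases}
\]
For $\beta<1$, let $m_\beta>0$ be the mode of the \emph{Mittag-Leffler law}, which is the law of $T^{-\beta}$ when $T$ has density $p_\beta$, and put $x_\beta=m_\beta^{-1/\beta}$. Let $x_1$ be the mode of the \emph{Landau density} $p_1$; numerically, $x_1\approx-0.2228$. These modes are unique by Lemma \ref{lm:stable}. Finally, let $\gamma$ be Euler's constant, and for $\beta<1$ put
\[
c=\frac{\Gamma(1-\beta)}{\Gamma(1+\beta)}\,\sigma^{\beta}\quad(\alpha>0),\qquad c=1\quad(\alpha=0).
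\]

\begin{theorem}\label{th:H}
The GIGP horizon behaves as follows, with $M\to\infty$ in parts {\rm(a)--(c)}.
\begin{itemize}
\item[\rm(a)] If $-1<\nu<-\frac12$ and $\alpha\ge0$, then
\[
H_M\sim\Bigl(\frac{c\,M}{m_\beta}\Bigr)^{1/\beta}.
\]
\item[\rm(b)] If $\nu=-1$ and $\alpha>0$, then
\[
H_M=\frac{\alpha^2M}{4}\bigl(\log M+1-2\gamma+x_1+o(1)\bigr).
\]
\item[\rm(c)] If $\nu<-1$ and $\alpha>0$, then
\[
H_M\sim\frac{\alpha^2M}{4\,(\beta-1)}.
\]
\item[\rm(d)] If $\nu\ge-\frac12$ and $\alpha\ge0$, then $H_M=\infty$ for every $M\ge2$.
\end{itemize}
\end{theorem}

Part (d) is a by-product, included to complete the picture. By \eqref{eq:tail}, its boundary corresponds to the exponent $\frac32$ predicted in \cite{RCG}.

\subsection{Local behavior of the total output}

Let $\beta>\frac12$, so that $W(1)<\infty$. Let $S_M$ be the total output of $M$ sources at $\theta=1$, and put
\[
Q_n=\PP(S_M=n)=Z_n/W(1)^M.
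\]
Thus $r_n=Q_{n+1}/Q_n$.

\begin{lemma}\label{lm:mode}
There is $M_0$ such that, for all $M\ge M_0$ and all $n$, the inequality $r_n\ge1$ implies $H_M>n$.
\end{lemma}

\begin{proof}
Since $(Q_l)$ is summable, $r_l<1$ for arbitrarily large $l$. By Lemma \ref{lm:shape}(b), $r_n\ge1$ therefore implies $r_k\ge1$ for all $k\le n$. By \eqref{eq:tail}, there is $k_0$ such that $w_{k+1}/w_k<1$ for $k\ge k_0$. For $k<k_0$, Lemma \ref{lm:shape}(a) gives
\[
r_k\ge\frac{r_0}{k+1}=\frac{Mw_1}{(k+1)\,w_0},
\]
which exceeds $w_{k+1}/w_k$ once $M$ is large. Hence $r_k>w_{k+1}/w_k$ for all $k\le n$, and Theorem \ref{th:main} applies.
\end{proof}

For $\frac12<\beta\le1$, define $T_M=(S_M-b_M)/a_M$, where
\begin{equation}\label{eq:ab}
\begin{aligned}
a_M&=(cM)^{1/\beta},& b_M&=0&&(\beta<1),\\
a_M&=\sigma M,& b_M&=\sigma M(\log M+1-2\gamma)&&(\beta=1).
\end{aligned}
\end{equation}

\begin{lemma}\label{lm:llt}
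Let $\frac12<\beta\le1$ and $M\to\infty$. Then $\EE(\rme^{-\lambda T_M})\to\varPhi_\beta(\lambda)$ uniformly on bounded subsets of $\{\operatorname{Re}\lambda\ge0\}$. Moreover, with $y_n=(n-b_M)/a_M$,
\begin{equation}\label{eq:llt}
a_M(r_n-1)-\frac{p_\beta'(y_n)}{p_\beta(y_n)}\to0,
\end{equation}
uniformly for $y_n$ in any compact subset of $\{p_\beta>0\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:W}, \eqref{eq:w0}, \eqref{eq:Kb} and \eqref{eq:K1}, as $s\to0$ with $\operatorname{Re}s\ge0$,
\begin{equation}\label{eq:exp}
\frac{W(1-s)}{W(1)}=
\begin{cases}
1-c\,s^\beta+O(|s|)&(\beta<1),\\
1+\sigma s\,\bigl(\log(\sigma s)+2\gamma-1\bigr)+O(|s^2\log s|)&(\beta=1).
\end{cases}
\end{equation}
Substituting $s=1-\rme^{-\lambda/a_M}$ and raising to the power $M$ gives the first claim.

Next, there is $\delta>0$ such that
\[
|W(\rme^{\rmi t})|\le W(1)\,\rme^{-\delta|t|^\beta}\qquad(|t|\le\pi).
\]
Near $t=0$ this follows from \eqref{eq:exp}, and elsewhere from the positivity of all $w_j$. Since $M/a_M^\beta$ is constant, $|\EE(\rme^{\rmi tT_M})|\le\rme^{-\delta'|t|^\beta}$ for $|t|\le\pi a_M$, with $\delta'>0$ independent of $M$. By Fourier inversion, for $k=0,1$,
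\[
a_M^{1+k}\,\Delta^kQ_n=\frac1{2\pi}\int_{-\pi a_M}^{\pi a_M}\bigl(a_M(\rme^{-\rmi t/a_M}-1)\bigr)^k\,\rme^{-\rmi ty_n}\,\EE(\rme^{\rmi tT_M})\,\rmd t,
\]
where $\Delta Q_n=Q_{n+1}-Q_n$. Dominated convergence shows that $a_MQ_n-p_\beta(y_n)\to0$ and $a_M^2\Delta Q_n-p_\beta'(y_n)\to0$, uniformly in $n$. Taking the ratio gives \eqref{eq:llt}.
\end{proof}

\subsection{Finite horizons}

\begin{proof}[Proof of Theorem \ref{th:H}{\rm(a)--(c)}]
Parts (a) and (b) together state that
\begin{equation}\label{eq:Hx}
\frac{H_M-b_M}{a_M}\to x_\beta\qquad\bigl(\tfrac12<\beta\le1\bigr).
\end{equation}
By \eqref{eq:tail} and \eqref{eq:llt}, uniformly for $y_n$ in compact subsets of $\{p_\beta>0\}$,
\[
a_M\Bigl(r_n-\frac{w_{n+1}}{w_n}\Bigr)-\varPsi(y_n)\to0,\qquad
\varPsi(x):=\begin{cases}
\bigl(\log(x^{1+\beta}p_\beta(x))\bigr)'&(\beta<1),\\
\bigl(\log p_1(x)\bigr)'&(\beta=1).
\end{cases}
\]
For $\beta=1$, we used here that $a_M/n\to0$. By Lemma \ref{lm:stable}, the continuous function $\varPsi$ is positive to the left of $x_\beta$ and negative to its right.

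Choose $x_0<x_\beta$ with $p_\beta'(x_0)>0$; for $\beta<1$ this is possible because $p_\beta(0+)=0$. By \eqref{eq:llt} and Lemma \ref{lm:mode}, $H_M>b_M+x_0a_M$ for large $M$. Fix a small $\varepsilon>0$. For large $M$, we have $r_n>w_{n+1}/w_n$ whenever $x_0\le y_n\le x_\beta-\varepsilon$, and the opposite inequality whenever $x_\beta+\varepsilon\le y_n\le x_\beta+2\varepsilon$. Theorem \ref{th:main} now yields \eqref{eq:Hx}.

In part (c), formula \eqref{eq:W} gives $W(1)=\Gamma(\beta)\sigma^{-\beta}$ and $W'(1)=\Gamma(\beta-1)\sigma^{1-\beta}$. Hence $\EE(S_M)=v_M:=\sigma M/(\beta-1)$. Fix $\varepsilon\in(0,\frac14)$, and let $I_-$, $I_0$, $I_+$ be the sets of integers $n$ for which $n/v_M-1$ lies in $[-2\varepsilon,-\varepsilon)$, $[-\varepsilon,\varepsilon]$, $(\varepsilon,2\varepsilon]$, respectively. By the law of large numbers, $\PP(S_M\in I_0)\to1$ and $\PP(S_M\in I_\pm)\to0$. Since the three sets have comparable sizes,
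\begin{equation}\label{eq:minmax}
\min_{n\in I_\pm}Q_n=o\Bigl(\max_{n\in I_0}Q_n\Bigr).
\end{equation}
The relation for $I_-$ shows that $r_n\ge1$ for some $n\ge(1-2\varepsilon)v_M$. Thus $H_M>(1-2\varepsilon)v_M$ for large $M$, by Lemma \ref{lm:mode}.

If $H_M\ge(1+2\varepsilon)v_M$, then $Q_n/w_n$ is non-decreasing on $I_0\cup I_+$, by \eqref{eq:nec}. On this set, $w_n$ varies by a bounded factor, by \eqref{eq:tail}. For large $M$, this contradicts \eqref{eq:minmax} for $I_+$.
\end{proof}

\subsection{Infinite horizons}

\begin{proof}[Proof of Theorem \ref{th:H}{\rm(d)}]
By Theorem \ref{th:main}, we must show that $\rho_M(n):=Z_{M,n}/w_n$ is non-decreasing in $n$. Consider first $M=2$. For the weights \eqref{eq:w0} with $0<\beta\le\frac12$, this is visible from \eqref{eq:two}, because $\varPi_n$ is non-increasing. The case $\beta=0$ follows by letting $\beta\to0$.

For the weights \eqref{eq:w}, $\rho_2(n)$ is the mean of $(g*g)/g$ under the density proportional to $y^n\rme^{-y}g(y)$. These densities increase stochastically with $n$, so it suffices that $(g*g)/g$ be non-decreasing. If $\alpha=0$, this ratio is a multiple of $y^\nu$. If $\alpha>0$, the substitution $1/(v(1-v))=4+yt$ gives
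\begin{align*}
\frac{(g*g)(y)}{g(y)}&=y^\nu\rme^{\sigma/y}\int_0^1\bigl(v(1-v)\bigr)^{\nu-1}\exp\Bigl(-\frac{\sigma}{y\,v(1-v)}\Bigr)\rmd v\\
&=2\,\rme^{-3\sigma/y}\int_0^\infty\Bigl(t+\frac4y\Bigr)^{-\nu-1/2}t^{-1/2}\,\rme^{-\sigma t}\,\rmd t,
\end{align*}
which increases in $y$ when $\nu\ge-\frac12$.

Thus $H_2=\infty$. In particular, the output $\xi_{n,1}$ of the first of two sources sharing $n$ items is stochastically non-decreasing in $n$. Since
\[
\rho_{M+1}(n)=\frac1{w_n}\sum_{j=0}^n\rho_M(j)\,w_jw_{n-j}=\rho_2(n)\,\EE\,\rho_M(\xi_{n,1}),
\]
induction on $M$ completes the proof.
\end{proof}

\section{The horizon and the ``chaotic'' regime}\label{sec:6}

We now return to the unconditioned sample. Let $-1\le\nu<-\frac12$. In our notation, the vertical scaling coefficient of \cite[Assumption 4.2]{BNV} is
\[
B=\frac{M(1-\theta)^\beta}{W(1)}.
\]
Take the growth chain $(\xi_n)$ independent of $N$. On the event $\{N\le H_M\}$, the vector $\xi_N$ has the same law as the GIGP sample. So $\PP(N>H_M)$ is the probability that the sample is too large to be reached by growth. Define the critical value
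\[
B_*=\frac{(\beta\,m_\beta)^{1/(1-\beta)}}{\Gamma(1-\beta)}\quad(\beta<1),\qquad B_*=\rme^{-1-x_1}\approx0.46\quad(\beta=1).
\]

\begin{theorem}\label{th:B}
Fix $-1\le\nu<-\frac12$ and $\alpha\ge0$, with $\alpha>0$ if $\nu=-1$. Let $M\to\infty$ and $\theta\to1-$ in such a way that $B\to B_0\in[0,\infty]$.
\begin{itemize}
\item[\rm(a)] If $B_0=\infty$, then $\PP(N>H_M)\to0$.
\item[\rm(b)] If $B_0<\infty$, then
\[
\PP(N>H_M)\to\frac1{\varPhi_\beta(\tau)}\int_{x_\beta}^\infty\rme^{-\tau x}p_\beta(x)\,\rmd x\in(0,1),
\]
where $\tau=\bigl(\Gamma(1-\beta)B_0/\beta\bigr)^{1/\beta}$ for $\beta<1$, and $\tau=B_0$ for $\beta=1$.
\item[\rm(c)] Eventually, $\EE(N)<H_M$ if $B_*<B_0<\infty$, and $\EE(N)>H_M$ if $0<B_0<B_*$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\tau_M=-a_M\log\theta\sim a_M(1-\theta)$. We have $c\,W(1)=\Gamma(1-\beta)/\beta$ for $\beta<1$, and $W(1)=1/\sigma$ for $\beta=1$. By \eqref{eq:ab}, it follows that $\tau_M\to\tau$, where $\tau=\infty$ if $B_0=\infty$. Since $\PP(N=n)$ is proportional to $\theta^nQ_n$,
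\begin{equation}\label{eq:tilt}
\PP(N>H_M)=\frac{\EE\bigl(\rme^{-\tau_MT_M};\,T_M>t_M\bigr)}{\EE\bigl(\rme^{-\tau_MT_M}\bigr)},\qquad t_M:=\frac{H_M-b_M}{a_M}.
\end{equation}
By \eqref{eq:Hx}, $t_M\to x_\beta$. By Lemma \ref{lm:llt}, $T_M$ converges in distribution to the law with density $p_\beta$.

(a) For $\varepsilon>0$, the ratio \eqref{eq:tilt} is at most $\rme^{-\varepsilon\tau_M}/\,\PP(T_M\le t_M-\varepsilon)$. For small $\varepsilon$ the last probability has a positive limit, so the bound tends to zero.

(b) The integrand in the numerator of \eqref{eq:tilt} is uniformly bounded, so the numerator converges to the stated integral. The denominator tends to $\varPhi_\beta(\tau)$ by Lemma \ref{lm:llt}. The limit lies in $(0,1)$ because $p_\beta$ is positive on both sides of $x_\beta$.

(c) The convex functions $\lambda\mapsto\log\EE(\rme^{-\lambda T_M})$ converge on $(0,\infty)$ to the smooth function $\log\varPhi_\beta$. Their derivatives therefore converge locally uniformly. Evaluating at $\lambda=\tau_M$, we get
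\[
\frac{\EE(N)-b_M}{a_M}\to
\begin{cases}\beta\,\tau^{\beta-1}&(\beta<1),\\ -1-\log\tau&(\beta=1).\end{cases}
\]
The limit is strictly decreasing in $B_0$, and it equals $x_\beta$ exactly when $B_0=B_*$. Comparison with \eqref{eq:Hx} finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:7}

For generalized negative binomial convolutions, the existence of an item-by-item production scheme up to a given area is decided by a single sequence, the probability that one source holds every item. The proof also supplies such a scheme, through the recursive coupling of Section \ref{sec:proof}. It does not involve the parameter $\theta$.

For the GIGP family with $-1\le\nu<-\frac12$, the criterion gives a dynamic meaning to the dichotomy found in \cite{BNV}. Samples in the limit shape regime can be grown with probability tending to one. In the chaotic regime, a sample lies beyond the horizon with a probability that stays positive in the limit. The two data fits examined in \cite[Sec.\,7]{BNV} have $\nu=-\frac12$ and $\nu=0$, so their horizons are infinite.

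We have determined the first step that fails. We have not shown that all later steps fail as well. For the GIGP weights, this would follow from \eqref{eq:nec} if $(P_n)$ were known to keep increasing after $n=H_M$.

\appendix

\section{Facts about Bessel functions and stable densities}\label{sec:A}

\begin{lemma}[\cite{Grosswald,Ismail}]
For $\beta\ge0$ and $x>0$,
\begin{equation}\label{eq:GI}
\frac{K_{\beta-1}(\sqrt x)}{\sqrt x\,K_\beta(\sqrt x)}=\frac2{\pi^2}\int_0^\infty\frac{\rmd t}{t\,(x+t)\bigl(J_\beta^2(\sqrt t)+Y_\beta^2(\sqrt t)\bigr)},
\end{equation}
where $J_\beta$ and $Y_\beta$ are the Bessel functions of the first and second kind.
\end{lemma}

\begin{lemma}[\cite{NIST}, 10.25.2, 10.27.4, 10.31.1]
As $x\to0$ with $|\arg x|\le\pi/4$,
\begin{align}
\frac{2}{\Gamma(\beta)}\Bigl(\frac x2\Bigr)^{\beta}K_\beta(x)&=1-\frac{\Gamma(1-\beta)}{\Gamma(1+\beta)}\Bigl(\frac x2\Bigr)^{2\beta}+O(|x|^2)\qquad(0<\beta<1),\label{eq:Kb}\\
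xK_1(x)&=1+\frac{x^2}4\Bigl(\log\frac{x^2}4+2\gamma-1\Bigr)+O(|x^4\log x|).\label{eq:K1}
\end{align}
\end{lemma}

\begin{lemma}\label{lm:stable}
The derivative of $p_1$ is positive on $(-\infty,x_1)$ and negative on $(x_1,\infty)$. For $\frac12<\beta<1$, the Mittag-Leffler density has a unique mode $m_\beta>0$, and the derivative of $x^{1+\beta}p_\beta(x)$ is positive on $(0,x_\beta)$ and negative on $(x_\beta,\infty)$.
\end{lemma}

\begin{proof}
A stable density $p$ of index in $[1,2)$ is positive and real analytic on the whole line, and $p$ and $p'$ vanish at $\pm\infty$. By \cite{Kwasnicki}, its $k$th derivative changes sign exactly $k$ times. If $p'$ had two zeros, then $p''$ would change sign in each of the three intervals they determine. Thus $p'$ has exactly one zero, where its sign changes from $+$ to $-$. This covers $p_1$.

For $\frac12<\beta<1$, we have $x^{1+\beta}p_\beta(x)=\beta\,\chi_\beta(x^{-\beta})$, where
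\[
\chi_\beta(y)=\sum_{k\ge0}\frac{(-y)^k}{k!\,\Gamma(1-\beta-k\beta)}\qquad(y>0)
\]
is the Mittag-Leffler density. By Zolotarev's duality, $\beta\chi_\beta$ is the restriction to $(0,\infty)$ of a stable density of index $1/\beta$; both facts are in \cite[Sec.\,XVII.6, Lemmas 1 and 2]{Feller}. Since $\chi_\beta'(0+)=-1/\Gamma(1-2\beta)>0$, the unique zero $m_\beta$ of the derivative of that density is positive. The claim follows on substituting $y=x^{-\beta}$.
\end{proof}

\end{document}
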